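\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Sparse Codes at the Hamming Bound with Fast Syndrome Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

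\begin{document}
\maketitle

\begin{abstract}
BCH codes correct $K$ errors in block length $N$ with about $K\log N$ parity
checks, but these checks are dense. Codes built from expanders have sparse
checks, but they need more of them, especially if they must be explicit or have
a fast syndrome decoder. We show that sparsity can be had at asymptotically no
cost in redundancy. For all $K\le N$, we construct an explicit binary linear code
with $m=(1+o(1))K\log N$ parity checks in which every coordinate takes part in
only $m^{o(1)}\log N$ checks. Any $K$ errors can be recovered from the syndrome
deterministically in time $K\polylog N$. For $K=N^{o(1)}$ the redundancy meets
the Hamming bound, including the leading constant.

The codes come from a linear data structure that stores a polynomial with $R$
coefficients from a finite field $\F$ of fixed characteristic in $(1+o(1))R$
field elements, and evaluates it at any point by reading $R^{o(1)}\log|\F|$ of
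them. We also obtain exact for-all sparse recovery from $(2+o(1))K$ sparse
measurements over large fields of small characteristic, and explicit sparse
$0$-$1$ parity-check matrices over small prime fields.
\end{abstract}

\section{Introduction}\label{sec:intro}

A parity-check matrix $H$ that corrects $K$ adversarial errors in block length
$N$ has three basic costs. The first is its number of rows, or
\emph{redundancy}. The second is its \emph{column weight}, the largest number of
checks that involve one coordinate. The third is the time needed for
\emph{syndrome decoding}, that is, for recovering a $K$-sparse vector $e$ from
$He$. If we view $Hx$ as a linear sketch of $x$, these costs are the size of the
sketch, the number of cells touched by an update, and the recovery time.

The two classical families of codes do well on different costs. BCH codes have
redundancy about $K\log N$, close to the Hamming bound $K\log(N/K)$, and fast
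syndrome decoders. However, they have no sparse checks at all. By the
Carlitz--Uchiyama bound~\cite{MS77}, every nonzero check of a primitive BCH code
with $K=o(\sqrt N)$ involves about half of the coordinates. Expander
codes~\cite{SS96} have sparse checks, but their standard decoders examine all $N$
coordinates, and they reach redundancy $O(K\log N)$ by using a random graph.

Cheraghchi and Ribeiro~\cite{CR23} set out to combine the advantages of the two
families. Their bitmasked expander codes have column weight $O(\log^2N)$ and a
syndrome decoder running in time $O(K\log K\cdot\log N)$. The price is redundancy
$O(K\log^2N)$ with a random graph, and $K^{1+\alpha}\polylog N$, for any constant
$\alpha>0$, with the explicit graphs of~\cite{GUV09}.

In this work we ask whether sparse checks and fast decoding have to be paid for
in redundancy. We show that they do not, if the column weight may exceed its
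optimal value by a subpolynomial factor. The reason is a property of algebraic
codes. Although the dual of a BCH code contains no sparse nonzero vector, it lies
inside a space that is spanned by sparse vectors and whose dimension is larger by
a factor of only $1+o(1)$.

\subsection{Related Work}\label{sec:related}

Syndrome decoding of BCH codes in time $\poly(K\log N)$ appears in the work of
Dodis, Ostrovsky, Reyzin, and Smith~\cite{DORS08}. Fast polynomial arithmetic
lowers this to $K\polylog N$, as we recall in Lemma~\ref{lem:prony}. In set
reconciliation, BCH codes and the codes of~\cite{CR23} serve as the two standard
sketches with no failure probability~\cite{BKW24,LXYZ26}. Belazzougui, Kucherov,
and Walzer~\cite{BKW24} compare them on the three costs above, and obtain better
trade-offs by allowing a small probability of failure. One can also hide the
update cost of a dense matrix by buffering updates. The stored state is then no
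longer a linear function of the input, and the matrix remains dense.

Sparse matrices with sublinear time recovery have been studied extensively in
compressed sensing. Gilbert, Li, Porat, and Strauss~\cite{GLPS17} give a random
sparse matrix for real signals with $O(K\log N)$ rows and recovery time
$K^{1+\alpha}\polylog N$. The explicit constructions have
$K\cdot2^{\poly(\log\log N)}$ or $K^{1+\alpha}\polylog N$
rows~\cite{Ind08,BGIKS08,GUV09}; see~\cite{Gra26} for a recent use. Bshouty and
Mazzawi~\cite{BM15} determined, by a probabilistic argument, the order of the
optimal redundancy of $0$-$1$ parity-check matrices over $\F_p$.

The work closest to ours in technique concerns data structures for evaluating a
polynomial with $R$ coefficients. Kedlaya and Umans~\cite{KU11} gave a nonlinear
data structure with space $R^{1+\alpha}$ and polylogarithmic query time.
Bhargava, Ghosh, Kumar, and Mohapatra~\cite{BGKM22} gave an algebraic one with
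space $R^{1+o(1)}$ and query time $R^{o(1)}$, over fields of small characteristic
and quasipolynomial size. Our construction follows their outline. Their space
bound is too weak for our purpose, since it leads to redundancy $K^{1+o(1)}$,
which explicit expanders already provide.

\subsection{Contributions and Techniques}\label{sec:contributions}

Our main result (Theorem~\ref{thm:main}) is an explicit binary parity-check
matrix with
\[
    m=(1+o(1))K\log N\ \text{ rows}
    \qquad\text{and column weight}\qquad
    2^{O(\sqrt{\log m\cdot\log\log m})}\cdot\log N,
\]
together with a deterministic syndrome decoder for $K$ errors that runs in time
$K\polylog N$. All three costs are close to optimal. The redundancy is optimal up
to a factor $1+o(1)$ when $K=N^{o(1)}$, and up to a constant factor when
$K\le N^{1-\Omega(1)}$. The column weight is optimal up to a factor $m^{o(1)}$,
and the decoding time up to a factor $\polylog N$. Table~\ref{table:results}
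gives a comparison.

To our knowledge, no earlier family with redundancy $O(K\log N)$ and column
weight $K^{o(1)}\polylog N$ for all $K$ was explicit, and none had a decoder
running in time $K\polylog N$. Even the existence of such sparse codes at the
Hamming bound appears to be new. Random codes do not provide them, since the
Gilbert--Varshamov argument needs about $2K\log(N/K)$ checks.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Redundancy & Column weight & Decoding time & Explicit\\ \hline
BCH codes & $(1+o(1))K\log N$ & $O(K\log N)$ & $K\polylog N$ & Y\\ \hline
Expander codes & $O(K\log N)$ & $O(\log N)$ & $O(N\log N)$ & N\\ \hline
\cite{GLPS17} (real signals) & $O(K\log N)$ & $O(\log N)$ & $K^{1+\alpha}\polylog N$ & N\\ \hline
\cite{CR23}, random graph & $O(K\log^2N)$ & $O(\log^2N)$ & $O(K\log K\log N)$ & N\\ \hline
\cite{CR23} with \cite{GUV09} & $K^{1+\alpha}\polylog N$ & $\polylog N$ & $K^{1+\alpha}\polylog N$ & Y\\ \hline
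This work & $(1+o(1))K\log N$ & $m^{o(1)}\log N$ & $K\polylog N$ & Y\\ \hline
\end{tabular}
\caption{Matrices from which every $K$-sparse vector of length $N$ can be
recovered. Here $m$ is the redundancy and $\alpha>0$ is any constant.}
\label{table:results}
\end{table}

The main step (Theorem~\ref{thm:table}) lowers the space in the result
of~\cite{BGKM22} from $R^{1+o(1)}$ to $(1+o(1))R$. We map a polynomial $f$ with
$R$ coefficients linearly to a table $Ef$ with $(1+o(1))R$ entries, so that every
value $f(\beta)$ is a linear combination of few entries. The coefficient vectors
of these combinations form the columns of a sparse matrix $H$, and $E^\top H$ is
a Vandermonde matrix. The decoder applies $E^\top$ to the syndrome and then
decodes an algebraic code.

The outline from~\cite{KU11,BGKM22} is to rewrite $f$ as a polynomial of low
degree in $v$ variables and to tabulate it over a small field. In~\cite{BGKM22}
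the table also contains derivatives, and a query is answered by interpolating
along a curve through the query point. Few probes require large $v$. Carried out
directly, the outline then inflates the table by a factor exponential in $v$, for
two reasons.
\begin{enumerate}
    \item The exponents of the new polynomial fill a cube, while the table pays
    for the whole simplex that contains the cube. We cut the cube into $v!$
    simplices by Kuhn's triangulation~\cite{Kuh60}. After its own monomial change
    of variables, each piece becomes a polynomial of small total degree, and
    almost no space is wasted.
    \item Interpolating along curves of degree $n$ requires a table that is about
    $n^v$ times larger than for lines. We use curves only to reach a quadratic
    extension of the small field, where nothing is stored. The table itself is
    read only along lines, so it can be a multiplicity code~\cite{KSY14} of rate
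    $1-o(1)$.
\end{enumerate}
We balance the parameters as in the locally correctable codes of Kopparty, Meir,
Ron-Zewi, and Saraf~\cite{KMRS17}, which explains the form of our bound. Finally,
we use the Frobenius automorphism twice: to keep the table over the prime field,
and to save a factor $\log N$ in the column weight.

Over a finite field of fixed characteristic with at least $N$ elements, the same
table gives exact for-all sparse recovery from $(2+o(1))K$ sparse measurements
(Theorem~\ref{thm:rs}), where $2K$ are necessary. Over $\F_p$ it gives explicit
sparse $0$-$1$ matrices with $O(K\log N/\log p)$ rows when $K\ge(p\log N)^{16}$
(Theorem~\ref{thm:zeroone}).

Our results have limits. For $K=N^{\Omega(1)}$ the column weight is subpolynomial
but not polylogarithmic, and we do not know whether polylogarithmic weight is
possible at this redundancy. Our decoder is slower than that of~\cite{CR23} by
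logarithmic factors. The method needs small characteristic, and we make no claim
about practical block lengths.

\subsection{Organization}

Section~\ref{sec:prelims} collects the standard algorithms that we use.
Section~\ref{sec:table} constructs the table for polynomial evaluation. The
binary codes and their decoder are in Section~\ref{sec:code}, and
Section~\ref{sec:fields} treats other fields.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We write $[N]=\{0,\dots,N-1\}$, and logarithms are to base $2$ unless a base is
shown. A vector is $K$-sparse if it has at most $K$ nonzero entries, and sparse
vectors are represented by the list of these entries. We identify a polynomial of
degree less than $R$ with its vector of $R$ coefficients. The letter $p$ always
denotes a prime, and $\Tr$ denotes the trace from the finite field at hand to
$\F_p$. All algorithms are deterministic, and running times count bit operations
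with random access to memory.

For a polynomial $F$ in $v$ variables and $\bi\in\mathbb{N}^v$, the \emph{Hasse
derivative} $F^{(\bi)}$ is defined by
\[
    F(\mathbf{Y}+\mathbf{Z})=\sum_{\bi}F^{(\bi)}(\mathbf{Y})\,\mathbf{Z}^{\bi}.
\]
Its order is $|\bi|=i_1+\dots+i_v$. There are $\binom{s+v-1}{v}$ derivatives of
order less than $s$.

\subsection{Finite Fields and Polynomial Arithmetic}\label{sec:arith}

We use the following standard facts.
\begin{itemize}
    \item[(F1)] The field $\F_{p^\ell}$ and a normal basis
    $\nu,\nu^p,\dots,\nu^{p^{\ell-1}}$ of it over $\F_p$ can be constructed in
    time $\poly(p,\ell)$~\cite{Sho90,Len91}.
    \item[(F2)] For univariate polynomials of degree at most $n$ over any field,
    each of the following takes $n\polylog n$ field operations: multiplication,
    division, greatest common divisors, Pad\'e approximation, evaluation at $n$
    points, reduction modulo polynomials of total degree $n$, the shift
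    $g(Y)\mapsto g(Y+z)$, and conversion between the monomial basis and a Newton
    basis, whose nodes may repeat. For fixed moduli, shift, or nodes, the last
    three are computed by linear straight-line programs of this size, which can
    be written down within the same bound. See~\cite{GG13,BS05}.
    \item[(F3)] Reversing a linear straight-line program for an $m\times R$
    matrix gives one for its transpose, with $O(m+R)$ extra
    operations~\cite{BLS03}.
\end{itemize}

\subsection{Coding Theory}\label{sec:coding}

An $m\times N$ matrix $H$, or the code $\ker H$, \emph{corrects $K$ errors} if
the map $e\mapsto He$ is injective on $K$-sparse vectors. Over $\F_2$, counting
syndromes gives the Hamming bound $m\ge\log\binom NK\ge K\log(N/K)$. Moreover,
the columns must be distinct, so the column weight is at least
$\log N/\log(m+1)$.

The next lemma is the classical decoder for Reed--Solomon and BCH codes, with
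Berlekamp's trace algorithm~\cite{Ber70} for finding roots.

\begin{lem}\label{lem:prony}
Let $\cB\subseteq\F_{p^\ell}$ have at most $L$ elements, and let
$y_\gamma\in\F_{p^\ell}$ be nonzero for $\gamma\in\cB$. Given
$S_i=\sum_{\gamma\in\cB}y_\gamma\gamma^i$ for all $i\in[2L]$, we can recover
$\cB$ and all $y_\gamma$ in time $L\poly(p,\ell,\log L)$.
\end{lem}
\begin{proof}
Let $\Lambda=\prod_{\gamma\in\cB}(X-\gamma)$. We have
\[
    \sum_{i\ge0}S_iX^{-i-1}=\sum_{\gamma\in\cB}\frac{y_\gamma}{X-\gamma}
    =\frac{\Omega}{\Lambda}
\]
in lowest terms, where $\deg\Omega<\deg\Lambda\le L$. Pad\'e approximation
recovers $\Omega$ and $\Lambda$ from the first $2L$ terms.

We factor $\Lambda$ in $\ell$ rounds, one for each element $\omega$ of a basis of
$\F_{p^\ell}$. In a round, we compute $g_\omega=\sum_{k\in[\ell]}(\omega X)^{p^k}\bmod g$
for every current factor $g$, and replace $g$ by the nonconstant polynomials
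among $\gcd(g,g_\omega-a)$ for $a\in\F_p$. This splits the roots according to
$\Tr(\omega\gamma)$. These $\ell$ traces determine $\gamma$, so the final factors
are linear. The factors in each round have total degree at most $L$, so (F2)
gives the time bound. Finally, we obtain
$y_\gamma=\Omega(\gamma)/\Lambda'(\gamma)$ by multipoint evaluation.
\end{proof}

\section{Succinct Tables for Polynomial Evaluation}\label{sec:table}

This section proves the following factorization of Vandermonde matrices.

\begin{thm}\label{thm:table}
Let $R\ge4$ and $1/R\le\eps\le1$. There are a matrix $E\in\F_p^{m\times R}$ with
$R\le m\le(1+\eps)R$ and a number
\[
    \Delta=p^4\cdot2^{O\left(\sqrt{\log R\,\cdot\,\log(\eps^{-1}\log R)}\right)}
\]
with the following properties.
\begin{enumerate}
    \item For every $\ell\le R$ and every $\beta\in\F_{p^\ell}$, there is an
    $\ell\Delta$-sparse vector $c_\beta\in\F_{p^\ell}^m$, computable in time
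    $\poly(\ell\Delta)$, such that
    \begin{equation}\label{eq:factor}
        E^\top c_\beta=(1,\beta,\dots,\beta^{R-1})^\top.
    \end{equation}
    \item Both $E$ and $E^\top$ can be applied to a vector over $\F_p$ in time
    $R\poly(p,\log R)$.
\end{enumerate}
\end{thm}

Equation~\eqref{eq:factor} says that $f(\beta)=\langle c_\beta,Ef\rangle$ for
every $f\in\F_p[X]$ of degree less than $R$. We therefore call $Ef$ the
\emph{table} of $f$.

\subsection{The Table}

We begin by fixing parameters. Set
\[
    s=\left\lceil\frac{2\log^2R}{\eps}\right\rceil,\qquad
    \sigma=\sqrt{\log R\cdot\log s}.
\]
Let $q=p^h$ be the least power of $p$ with $q\ge s^22^\sigma$, and let $d=sq$.
Since $\eps\ge1/R$, we have $\log s=O(\log R)$, and hence $\log s=O(\sigma)$. It
follows that
\begin{equation}\label{eq:d}
    s=2^{O(\sigma)},\qquad d\le p\cdot2^{O(\sigma)},\qquad h=O(\sigma).
\end{equation}
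We will prove Theorem~\ref{thm:table} with $\Delta=p^42^{O(\sigma)}$.

If $d>\eps R/4$, then $R\le sd\le\Delta$, and we may take $E$ to be the identity.
So assume that $d\le\eps R/4$. Let $v\ge1$ be the largest integer with
$d^v\le\eps R/4$, and let $B=\lceil R/d^v\rceil$. The maximality of $v$ gives
$B\le4d/\eps+1$, and $d\ge2^\sigma$ gives $v\le(\log R)/\sigma\le\log R$.
Therefore
\begin{equation}\label{eq:params}
    B\le sd,\qquad s^v\le2^\sigma,\qquad\frac{v^2}{2s}\le\frac\eps4.
\end{equation}

For a permutation $\pi$ of $\{1,\dots,v\}$ and $1\le j\le v$, define
$n_{\pi,j}=\sum_{i\le j}d^{\pi(i)-1}$. The first lemma uses these exponents to
split $f$ into multivariate pieces of \emph{total} degree less than $d$.

\begin{lem}\label{lem:split}
Every $f\in\F_p[X]$ of degree less than $R$ can be written as
\begin{equation}\label{eq:split}
    f(X)=\sum_{b\in[B]}\sum_\pi X^{bd^v}
    F_{b,\pi}\left(X^{n_{\pi,1}},\dots,X^{n_{\pi,v}}\right),
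\end{equation}
where each $F_{b,\pi}\in\F_p[Y_1,\dots,Y_v]$ has total degree less than $d$. The
polynomials $F_{b,\pi}$ are obtained by copying each coefficient of $f$ to a
fixed position and setting all other coefficients to zero.
\end{lem}
\begin{proof}
Write an exponent $k\in[R]$ as $k=bd^v+\sum_{i=1}^vk_id^{i-1}$, with $b\in[B]$
and $k_i\in[d]$. Let $\pi$ sort the digits so that
$k_{\pi(1)}\ge\dots\ge k_{\pi(v)}$, with ties broken by index. Put
$\delta_j=k_{\pi(j)}-k_{\pi(j+1)}$ for $j<v$, and $\delta_v=k_{\pi(v)}$. The
$\delta_j$ are nonnegative, and their sum is $k_{\pi(1)}<d$. Since
$k_{\pi(i)}=\sum_{j\ge i}\delta_j$, we have
\[
    k-bd^v=\sum_{i=1}^vk_{\pi(i)}d^{\pi(i)-1}=\sum_{j=1}^v\delta_jn_{\pi,j}.
\]
In particular, the triple $(b,\pi,\delta)$ determines $k$. We copy the
coefficient of $X^k$ in $f$ to the monomial $Y_1^{\delta_1}\cdots Y_v^{\delta_v}$
of $F_{b,\pi}$.
\end{proof}

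Let $\nu$ generate a normal basis of $\F_q$ over $\F_p$. The table $Ef$ has one
entry for each $b\in[B]$, permutation $\pi$, point $\bu\in\F_q^v$, and
$\bi\in\mathbb{N}^v$ with $|\bi|<s$. This entry is
\begin{equation}\label{eq:table}
    (Ef)_{b,\pi,\bu,\bi}=\Tr\left(\nu\cdot F_{b,\pi}^{(\bi)}(\bu)\right)\in\F_p.
\end{equation}
The map $E$ is $\F_p$-linear. In the count of its rows, the number $v!$ of
permutations cancels the denominator in the number of derivatives.

\begin{lem}\label{lem:size}
The number $m$ of entries in the table satisfies $R\le m\le(1+\eps)R$.
\end{lem}
\begin{proof}
By~\eqref{eq:params},
\begin{equation}\label{eq:jets}
    s^v\le v!\binom{s+v-1}{v}=s^v\prod_{i\in[v]}\left(1+\frac is\right)
    \le s^v\exp(\eps/4).
\end{equation}
We have $m=Bq^v\cdot v!\binom{s+v-1}{v}$ and $sq=d$. Moreover,
$R\le Bd^v\le R+d^v\le(1+\eps/4)R$. Hence
$R\le m\le\exp(\eps/2)R\le(1+\eps)R$.
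\end{proof}

\subsection{Reading a Value from the Table}

Fix one piece $F=F_{b,\pi}$. We say that a value \emph{reduces} to a list of
other values if it is the image of that list under an $\F_p$-linear map that does
not depend on $F$. Three reductions lead from the table to an arbitrary value of
$F$. The first one shows that taking traces in~\eqref{eq:table} loses nothing.

\begin{lem}\label{lem:trace}
For $\bu\in\F_q^v$ and $|\bi|<s$, the value $F^{(\bi)}(\bu)$ reduces to at most
$h$ entries of the table.
\end{lem}
\begin{proof}
Let $z=F^{(\bi)}(\bu)$. The coefficients of $F^{(\bi)}$ lie in $\F_p$, so its
value at the point $(u_1^{p^k},\dots,u_v^{p^k})$ is $z^{p^k}$. The table entry at
this point is thus $\Tr(\nu z^{p^k})=\Tr(\nu^{p^{h-k}}z)$. For $k\in[h]$, these
entries are the coordinates of $z$ in the dual of the normal basis.
\end{proof}

The second reduction is the line decoder of multiplicity codes~\cite{KSY14},
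applied at a point of the line that lies in the quadratic extension.

\begin{lem}\label{lem:line}
For $\bz\in\F_{q^2}^v$, the value $F(\bz)$ reduces to the derivatives of $F$ of
order less than $s$ at $q$ points of $\F_q^v$.
\end{lem}
\begin{proof}
Fix $\omega\in\F_{q^2}\setminus\F_q$, and write $\bz=\ba+\omega\bb$ with
$\ba,\bb\in\F_q^v$. The polynomial $G(T)=F(\ba+T\bb)$ has degree less than
$d=sq$. For every $t\in\F_q$,
\[
    G(T)\equiv\sum_{|\bi|<s}F^{(\bi)}(\ba+t\bb)\,\bb^{\bi}\,(T-t)^{|\bi|}
    \pmod{(T-t)^s}.
\]
These $q$ moduli are coprime and have total degree $sq$. The Chinese remainder
theorem therefore gives $G$, and with it $F(\bz)=G(\omega)$, as a linear function
of the derivatives.
\end{proof}

The third reduction is interpolation along a curve, as in~\cite{BGKM22}.

\begin{lem}\label{lem:curve}
Let $\LL$ be a finite field of characteristic $p$ with $|\LL|\ge d\ell$. For
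$\bz\in\F_{p^\ell}^v$, the value $F(\bz)$ reduces to the values of $F$ at $d\ell$
points of $\LL^v$.
\end{lem}
\begin{proof}
Write $\F_{p^\ell}=\F_p(\theta)$ and $z_j=a_j(\theta)$, where $a_j\in\F_p[T]$ has
degree less than $\ell$. The polynomial $G(T)=F(a_1(T),\dots,a_v(T))$ has
coefficients in $\F_p$ and degree less than $d\ell$, and $G(\theta)=F(\bz)$. For
$t\in\LL$, the value $G(t)$ is a value of $F$ at a point of $\LL^v$.

The required linear map is as follows. It interpolates a polynomial over $\LL$
from $d\ell$ such values, applies a fixed $\F_p$-linear projection $\LL\to\F_p$
to each coefficient, and evaluates the result at $\theta$. The projection is the
identity on $\F_p$, so it leaves $G$ unchanged.
\end{proof}

We now chain these reductions.

\begin{lem}\label{lem:query}
Part 1 of Theorem~\ref{thm:table} holds for the table~\eqref{eq:table}.
\end{lem}
\begin{proof}
By~\eqref{eq:split}, the value $f(\beta)$ is a linear combination of $B\cdot v!$
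values $F_{b,\pi}(\bz)$ with $\bz\in\F_{p^\ell}^v$. Let
$\ell'=\lceil2\log R\rceil$, and note that $\ell'\le s$.

Since $p^{\ell'}\ge R^2\ge d\ell$, Lemma~\ref{lem:curve} reduces each of these
values to $d\ell$ values at points over $\F_{p^{\ell'}}$. Since
$q^2\ge s^2q\ge d\ell'$, a second use of Lemma~\ref{lem:curve} reduces each of
those to $d\ell'$ values at points over $\F_{q^2}$. Lemmas~\ref{lem:line}
and~\ref{lem:trace} then lead to the table. By~\eqref{eq:d}, \eqref{eq:params},
and~\eqref{eq:jets}, the number of entries used is at most
\[
    B\cdot v!\cdot d\ell\cdot d\ell'\cdot q\binom{s+v-1}{v}\cdot h
    \;\le\;\ell\cdot d^4\cdot s^2h\cdot2^{\sigma+1}
    \;=\;\ell\cdot p^42^{O(\sigma)}.
\]

The composition of the reductions is an $\F_p$-linear map from these entries to
$\F_{p^\ell}$. It therefore has the form $y\mapsto\langle c_\beta,y\rangle$ for a
vector $c_\beta$ supported on them. Taking $f=X^k$ for $k\in[R]$
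gives~\eqref{eq:factor}.

The powers of $\beta$ in~\eqref{eq:split} are found by repeated squaring. The
auxiliary fields come from (F1), except that we build $\F_{q^2}$ over $\F_q$ by
exhaustive search. Every other step is linear algebra in dimension
$\poly(\ell\Delta)$. We can thus list the positions used, and obtain $c_\beta$ by
applying the map to unit vectors, in time $\poly(\ell\Delta)$.
\end{proof}

\subsection{Computing the Table}

It remains to apply $E$ quickly. We use the method of van der Hoeven and
Schost~\cite{HS13}, which Coxon~\cite{Cox19} applied to multiplicity codes.

\begin{lem}\label{lem:fast}
Part 2 of Theorem~\ref{thm:table} holds for the table~\eqref{eq:table}.
\end{lem}
\begin{proof}
Let $t_0,t_1,\dots$ list $\F_q$ repeatedly, with period $q$. Define the Newton
polynomials $P_j=\prod_{i<j}(Y-t_i)$ and the functionals
$D_jg=g^{(\lfloor j/q\rfloor)}(t_j)$. If $k>j$, then $t_j$ is a root of $P_k$ of
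multiplicity greater than $\lfloor j/q\rfloor$, so $D_jP_k=0$. Let
\[
    \cJ=\left\{(j_1,\dots,j_v)\in\mathbb{N}^v:
    \lfloor j_1/q\rfloor+\dots+\lfloor j_v/q\rfloor<s\right\}.
\]
For a piece $F=F_{b,\pi}$, the derivatives in~\eqref{eq:table} are exactly the
values $(D_{j_1}\otimes\dots\otimes D_{j_v})F$ indexed by $\cJ$. The set $\cJ$ is
closed under decreasing coordinates. It contains the exponents of $F$, because
$\deg F<sq$.

We keep an array indexed by $\cJ$, which starts as the coefficients of $F$. First
we convert to the Newton basis, one variable at a time. Since $Y^j$ is a
combination of $P_0,\dots,P_j$, no coefficient outside $\cJ$ is created. Then we
apply the matrix $(D_jP_k)_{j,k}$, again one variable at a time. This matrix is
lower triangular, so outputs indexed by $\cJ$ depend only on inputs indexed by
$\cJ$.

Each of these $2v$ passes acts separately on the axis-parallel lines of $\cJ$. A
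line is an initial segment $[n]$ with $n$ divisible by $q$. On it we convert
between the two bases, and in the second stage we also compute Taylor expansions
with $n/q$ terms at the $q$ points of $\F_q$. By (F2), this takes $n\polylog n$
operations in $\F_q$.

We have $B\cdot v!\cdot|\cJ|=m\le2R$, $v\le\log R$, and $q\le R$. Writing
elements of $\F_q$ in a basis and taking traces at the end, we obtain a linear
straight-line program over $\F_p$ of size $R\polylog R$ for $E$. By (F3), we also
obtain one for $E^\top$.
\end{proof}

Lemmas~\ref{lem:size}, \ref{lem:query}, and~\ref{lem:fast} prove
Theorem~\ref{thm:table}. From now on we use it with $\eps=1/\log R$, so that
\[
    m=(1+o(1))R\qquad\text{and}\qquad
    \Delta=p^4\cdot2^{O(\sqrt{\log R\cdot\log\log R})}=p^4R^{o(1)}.
\]
We record two immediate consequences. The second concerns the problem of
evaluating highly independent hash functions quickly, which goes back to
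Siegel~\cite{Sie04}. In both, $R$ field elements of storage are necessary.

\begin{coro}\label{coro:ds}
Let $\F$ be a finite field of fixed characteristic.
\begin{enumerate}
    \item A polynomial of degree less than $R$ over $\F$ can be stored in
    $(1+o(1))R$ elements of $\F$, so that its value at any point of $\F$ is
    computed from $R^{o(1)}\log|\F|$ of them in time $R^{o(1)}\polylog|\F|$.
    \item There is an explicit $R$-wise independent family of functions
    $\F\to\F$ whose seed consists of $(1+o(1))R$ uniform elements of $\F$ and
    whose evaluation time is $R^{o(1)}\polylog|\F|$.
\end{enumerate}
\end{coro}
\begin{proof}
Let $\F=\F_{p^\ell}$. If $\ell>R$, it suffices to store coefficients and use
Horner's rule. Otherwise, \eqref{eq:factor} gives
$f(\beta)=\langle c_\beta,Ef\rangle$ also for $f$ with coefficients in $\F$,
which proves the first part. By~\eqref{eq:factor}, any $R$ of the vectors
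$c_\beta$ are linearly independent. Hence $\beta\mapsto\langle c_\beta,y\rangle$
is $R$-wise independent for uniform $y\in\F^m$.
\end{proof}

\section{Code Construction and Decoding}\label{sec:code}

We now build the binary codes. Fix $N\ge16$ and $1\le K\le N$. We assign to each
coordinate a conjugacy class in a field $\F_{2^\ell}$, so that every check has a
value in $\F_2$. The classes are chosen by the standard device of a
synchronization marker.

\begin{lem}\label{lem:locators}
For some $\ell=\log N+O(\sqrt{\log N})$ there are
$\beta_0,\dots,\beta_{N-1}\in\F_{2^\ell}$ such that the $N\ell$ conjugates
$\beta_j^{2^k}$, for $j\in[N]$ and $k\in[\ell]$, are distinct and nonzero. In
time $\polylog N$ we can compute $\beta_j$ from $j$, and $j$ from any conjugate
of $\beta_j$.
\end{lem}
\begin{proof}
Let $r=\lceil\sqrt{\log N}\rceil$ and $t=\lceil(\log N)/r\rceil$. Write $j$ in
binary as $t$ blocks $w_1,\dots,w_t$ of $r$ bits, and form the string
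\[
    0^{r+1}\,1\,w_1\,1\,w_2\,1\cdots w_t\,1
\]
of length $\ell=r+2+t(r+1)$. Let $\beta_j$ have these coordinates in a normal
basis of $\F_{2^\ell}$. Squaring shifts the coordinates cyclically. Read
cyclically, the string has exactly one run of $r+1$ zeros. Any cyclic shift of it
therefore reveals both the amount of the shift and $j$.
\end{proof}

Let $R=K\ell$, and take $E$ and the vectors $c_\beta$ from
Theorem~\ref{thm:table} with $p=2$. Our code is $\cC=\ker H$, where the $j$-th
column of $H\in\F_2^{m\times N}$ is
\begin{equation}\label{eq:H}
    H_{\cdot j}=\Tr\left(\beta_j\cdot c_{\beta_j^2}\right)
\end{equation}
and the trace is taken in each coordinate. This column is $\ell\Delta$-sparse.
Since $E$ has entries in $\F_2$, it commutes with the trace, and
\eqref{eq:factor} gives
\begin{equation}\label{eq:bch}
    (E^\top H)_{ij}=\Tr\left(\beta_j^{2i+1}\right)
    \qquad\text{for } i\in[R],\ j\in[N].
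\end{equation}

\subsection{Syndrome Decoding}

Suppose that $x$ differs from a codeword of $\cC$ by a $K$-sparse vector $e$, so
that $Hx=He$. The decoder turns this syndrome into the power sums of the set
\[
    \cB=\left\{\beta_j^{2^k}:j\in\supp(e),\ k\in[\ell]\right\}
\]
and then recovers $\cB$. It is given in Algorithm~\ref{alg:decode}.

\begin{algorithm}
\caption{Syndrome decoder}\label{alg:decode}
\begin{algorithmic}[1]
\Procedure{Decode}{$Hx$}
\State Set $(S_1,S_3,\dots,S_{2R-1})=E^\top(Hx)$
\For{$i=1,\dots,R$}
    \State Set $S_{2i}=S_i$
\EndFor
\State Recover $\cB$ from $S_1,\dots,S_{2R}$ \Comment{Lemma~\ref{lem:prony}}
\State Output $\{j:\beta_j\in\cB\}$ \Comment{Lemma~\ref{lem:locators}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:decode}
Algorithm~\ref{alg:decode} returns $\supp(e)$ in time $K\polylog N$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:locators}, the set $\cB$ consists of
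$\ell\cdot|\supp(e)|\le R$ distinct nonzero elements. Its power sums are
\[
    S_i=\sum_{\gamma\in\cB}\gamma^i=\sum_{j\in\supp(e)}\Tr(\beta_j^i)\in\F_2.
\]
By~\eqref{eq:bch}, the vector $E^\top He$ lists $S_i$ for odd $i<2R$. We also
have $S_{2i}=S_i^2=S_i$, so the algorithm computes $S_1,\dots,S_{2R}$ correctly.
Lemma~\ref{lem:prony}, with $L=R$ and $y_\gamma=\gamma$, recovers $\cB$ from
these values, and Lemma~\ref{lem:locators} gives $\supp(e)$. Every step takes
time $R\poly(\ell,\log R)=K\polylog N$.
\end{proof}

We have arrived at our main result.

\begin{thm}\label{thm:main}
For all $N\ge16$ and $1\le K\le N$, the binary $m\times N$ matrix $H$ defined
by~\eqref{eq:H} corrects $K$ errors and has the following properties.
\begin{enumerate}
    \item It has $m=(1+o(1))K\log N$ rows, where the $o(1)$ term tends to zero as
    $N\to\infty$, uniformly in $K$.
    \item Each column has at most $w=2^{O(\sqrt{\log m\cdot\log\log m})}\log N$
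    ones, and can be computed from its index in time $\poly(w)$.
    \item Every $K$-sparse vector $e$ can be recovered from $He$
    deterministically in time $K\polylog N$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $R\le m\le(1+1/\log R)R$ and $R=K\ell=K(\log N+O(\sqrt{\log N}))$, which
gives the first part. The second part follows from~\eqref{eq:H} and
Theorem~\ref{thm:table}, with $w=\ell\Delta$. The third part is
Lemma~\ref{lem:decode}.
\end{proof}

\begin{remark}
The usual BCH code can be treated directly, at the cost of a factor $\log N$ in
the column weight. Let $N=2^\ell-1$ and $K\ge\ell\ge4$, and apply
Theorem~\ref{thm:table} with $R=K$. For nonzero $\beta\in\F_{2^\ell}$, take the
column $\beta\cdot c_{\beta^2}$ and write each entry as $\ell$ bits. The matrix
$E^\top$ maps this column to $(\beta,\beta^3,\dots,\beta^{2K-1})$. Hence the
primitive BCH code correcting $K$ errors has a subcode defined by
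$(1+o(1))K\log N$ checks with column weight $K^{o(1)}\log^2N$.
\end{remark}

\subsection{Full Decoding}

If we are given the corrupted word $x$ itself, we can compute $Hx$ column by
column in time $N\cdot K^{o(1)}\polylog N$. It is faster to compute $E^\top Hx$
directly, which is all that Algorithm~\ref{alg:decode} needs. By~\eqref{eq:bch},
its entries are coefficients in the expansion of $\sum_\gamma1/(X-\gamma)$ in
powers of $1/X$, where $\gamma$ ranges over the conjugates of the $\beta_j$ with
$x_j=1$. We add these at most $N\ell$ fractions along a balanced tree and perform
one division. By (F2), full decoding then takes time $N\polylog N$.

\section{Sparse Recovery over Other Fields}\label{sec:fields}

\subsection{Large Fields of Small Characteristic}

Over any field, recovering all $K$-sparse vectors of length $N\ge2K$ requires
$2K$ measurements. A matrix with exactly $2K$ rows generates an MDS code, so each
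of its rows has at least $N-2K+1$ nonzero entries. We show that $o(K)$ extra rows
suffice to make the matrix sparse.

\begin{thm}\label{thm:rs}
Let $2\le K\le N\le p^\ell$. There is a matrix $H$ over $\F_{p^\ell}$ with $N$
columns, $(2+o(1))K$ rows, and column weight at most $w=p^4\ell K^{o(1)}$, where
the $o(1)$ terms tend to zero as $K\to\infty$. Each column can be computed in
time $\poly(w)$, and every $K$-sparse vector $e$ can be recovered from $He$ in
time $K\poly(p,\ell)$.
\end{thm}
\begin{proof}
Let $\beta_j\in\F_{p^\ell}$ have the base-$p$ digits of $j\in[N]$ as its
coordinates. If $\ell>2K$, the Vandermonde matrix
$(\beta_j^i)_{i\in[2K],j\in[N]}$ is sparse enough, and Lemma~\ref{lem:prony}
decodes it. Otherwise, apply Theorem~\ref{thm:table} with $R=2K$ and set
$H_{\cdot j}=c_{\beta_j}$. Applying $E^\top$ to each of the $\ell$ coordinate
vectors of $He$ gives $\sum_je_j\beta_j^i$ for all $i\in[2K]$.
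Lemma~\ref{lem:prony} recovers $e$ from these sums. The time bound follows
because $\log K\le\ell\log p$.
\end{proof}

\subsection{Matrices with Entries in \texorpdfstring{$\{0,1\}$}{\{0,1\}}}

A feature of the matrices in~\cite{CR23} is that their entries are zeros and ones
in every characteristic. Writing each entry of a matrix over $\F_p$ in binary
achieves this, but multiplies the number of rows by about $\log p$. For a sparse
matrix this factor can be avoided. The idea of simulating weights by $0$-$1$ rows
goes back to Lindstr\"om~\cite{Lin65}, and our proof uses disjoint recovery sets
along lines, as in batch codes~\cite{IKOS04}.

\begin{lem}\label{lem:flatten}
Let $H\in\F_p^{m\times N}$ have column weight at most $w$. Let $0<\eps\le1$, and
let $r\ge4pw/\eps$ be a prime. Then $H=TH'$ over $\F_p$, where $H'$ is a $0$-$1$
matrix with at most $(1+\eps)m+r^3$ rows and column weight at most $pwr$. Each
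column of $H'$ can be computed from the corresponding column of $H$ in time
$\poly(r,\log m)$, and $T$ can be applied in time $m\poly(r,\log m)$.
\end{lem}
\begin{proof}
Call a line in $\F_r^3$ \emph{admissible} if its direction is $(1,t,t^2)$ for
some $t\in[2pw]$. Any three of these directions are linearly independent.
Consider the space of functions $\F_r^3\to\F_p$ modulo the span of the indicators
of the $2pwr^2$ admissible lines. This quotient has dimension
$k\ge(1-\eps/2)r^3$. Choose $k$ points whose indicators form a basis of it, and
let $T_0$ be the $k\times r^3$ matrix of the quotient map in this basis.

Split the rows of $H$ into $\lceil m/k\rceil$ blocks of size $k$, padding the
last block with zero rows, and identify the rows of each block with the chosen
points. Let $T$ be block diagonal with blocks $T_0$. It has
$\lceil m/k\rceil r^3\le(1+\eps)m+r^3$ columns.

Fix a column of $H$ and a block. A \emph{punctured line} at a point $P$ is an
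admissible line through $P$ with $P$ removed. If $P$ is a chosen point, $T_0$
maps the indicator of a punctured line at $P$ to minus the unit vector of $P$. An
entry $a\in\{1,\dots,p-1\}$ in row $P$ is therefore represented by $p-a$
punctured lines at $P$. In total we need fewer than $pw$ punctured lines, and it
remains to choose them pairwise disjoint.

We do so greedily. When we choose a punctured line at $P$, each earlier line $L$
rules out at most two directions. Indeed, if $P\in L$, only the direction of $L$
is ruled out. If $P\notin L$, every line through $P$ that meets $L$ lies in one
plane, which contains at most two of our directions. Since there are $2pw$
directions, one is always available. The indicator of the union of the chosen
punctured lines is the required block of the column of $H'$. The time bounds
follow because $T_0$ can be found by Gaussian elimination.
\end{proof}

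\begin{thm}\label{thm:zeroone}
Let $(p\log N)^{16}\le K\le N$. There is a $0$-$1$ matrix $H'$ with $N$ columns
and at most $(2+o(1))K\lceil\log_pN\rceil$ rows that corrects $K$ errors over
$\F_p$. Its column weight, and the time needed to compute a column, are
$K^{o(1)}\poly(p,\log N)$. Syndrome decoding takes time
$K^{1+o(1)}\poly(p,\log N)$.
\end{thm}
\begin{proof}
Take the matrix of Theorem~\ref{thm:rs} with $\ell=\lceil\log_pN\rceil$, and
replace each row by its $\ell$ coordinate rows over $\F_p$. The result has
$(2+o(1))K\ell$ rows and column weight at most $w=p^4\ell^2K^{o(1)}$. Apply
Lemma~\ref{lem:flatten} with $\eps=1/\log K$ and the least allowed prime $r$.
Then $r\le p^5\ell^2K^{o(1)}$, and the assumption on $K$ gives
$r^3\le K^{15/16+o(1)}=o(K)$. To decode, we apply $T$ to the syndrome and run the
decoder of Theorem~\ref{thm:rs}.
\end{proof}

Any matrix that corrects $K$ errors over $\F_p$ has at least $K\log_p(N/K)$ rows.
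For $K\le N^{1-\Omega(1)}$, Theorem~\ref{thm:zeroone} is therefore optimal up to
a constant factor. In this range it attains the bound of Bshouty and
Mazzawi~\cite{BM15} with a matrix that is explicit, sparse, and efficiently
decodable.

\end{document}
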